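\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\class}[1]{\mathbb{#1}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\clCM}{\mathsf{cl}_{\mathsf{CM}}}
\newcommand{\AC}{\mathsf{AnswerCount}}
\newcommand{\GU}{(\class{G},\class{UCQ})}
\newcommand{\GF}{\class{G}\cap\class{FULL}}
\newcommand{\Wone}{\textnormal{W[1]}}
\newcommand{\cWone}{\textnormal{\#W[1]}}
\newcommand{\cWtwo}{\textnormal{\#W[2]}}
\newcommand{\cAtwo}{\textnormal{\#A[2]}}
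\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}\ }

\title[Answer Counting under Guarded TGDs: A Short Proof]
{Answer Counting under Guarded TGDs:\\
A Short Proof of the Feier--Lutz--Przyby{\l}ko Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{guarded TGDs, ontology-mediated queries, answer counting,
parameterized complexity, independence of characters}

\begin{document}

\begin{abstract}
Feier, Lutz, and Przyby{\l}ko classified the parameterized complexity of
counting the answers to unions of conjunctive queries in the presence of
guarded TGDs, used either as an ontology or as integrity constraints. Their
classification concerns recursively enumerable classes of bounded arity and,
for ontologies, assumes the full data schema. We give a short proof under the
same assumptions, fixing two conventions on equality atoms on which the
original proof also relies. Like the original, it builds on the classification
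of conjunctive queries without TGDs and on two known results about guarded
TGDs. The original chain of lower bound reductions is replaced by two
applications of one identity, the one behind Dedekind's independence of
characters. The new observation is that the unwanted answers which arise when a
database is turned into a model of the TGDs cannot cancel the count that one
is looking for.
\end{abstract}

\maketitle

\section{Introduction}

A tuple-generating dependency (TGD) is a rule that infers the existence of some
facts from the presence of others. Such rules accompany queries in two ways. In
an \emph{ontology-mediated query} (OMQ), they complete the database before the
query is asked. In a \emph{constraint-query specification} (CQS), the database
is known to satisfy them already. We consider the case where the rules are
guarded \cite{CGK13} and the query is a union of conjunctive queries (UCQ). The
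task is to count the answers, and the parameter is the size of the OMQ or CQS.

For recursively enumerable classes of conjunctive queries (CQs) of bounded
arity, without TGDs, the complexity of this task is governed by four structural
measures. Depending on which of them are bounded, counting is fixed-parameter
tractable, \Wone-equivalent, \cWone-equivalent, \cWtwo-hard, or
\cAtwo-equivalent \cite{CM15,DRW19}. Feier, Lutz, and Przyby{\l}ko \cite{FLP23}
proved the same for every recursively enumerable class $\class{Q}$ of bounded
arity that consists of guarded OMQs with full data schema, or of guarded CQSs.
The measures are then those of a derived class $\class{Q}^\star$ of CQs.

Nearly all the work in \cite{FLP23} goes into the lower bounds. The step from
UCQs to CQs adapts the theory of semi-counting equivalence from \cite{CM16}. It
builds one database that separates all equivalence classes, solves a linear
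system, and runs a recursion inside a class. The ontology is then removed in
two stages. First the variables of a core are marked, by cloning constants,
solving further linear systems, and counting automorphisms. Then the marked
query is related to a self-join free query over a new schema.

The contribution of this article is a short proof of the same classification.
We use one identity that recovers a count $\#p(D)$ from a linear combination of
answer counts in which $\#p$ has a non-zero coefficient
(Lemma~\ref{lem:dedekind}). A first application leads from an OMQ to any of its
derived CQs $p$, but only on databases that are models of the ontology. An
arbitrary database $D$ is turned into a model $P\otimes D$ by pruning its
product with the canonical database $P$ of $p$. This model has more answers
than $D$, and the earlier proof spends much effort on separating them. We
observe that their number has the form
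\[
  \#p(P\otimes D)=c\cdot\#p(D)+\sum_i \pm\,\#r_i(D),
\]
where $c\ge 1$ and each $r_i$ is a CQ with fewer answers on $P$ than $p$
(Lemma~\ref{lem:nocancel}). A second application of the identity therefore
finishes the proof. Semi-counting equivalence, markings, automorphisms, and the
change of schema all disappear.

We import three results, each of which \cite{FLP23} imports as well: the
classification for CQs without TGDs (Theorem~\ref{thm:cq}), the rewriting in
terms of which $\class{Q}^\star$ is defined (Theorem~\ref{thm:rewrite}), and,
for CQSs only, a finite model construction (Theorem~\ref{thm:finmod}). No lemma
of \cite{FLP23} or \cite{CM16} is assumed. The definition of $\class{Q}^\star$
requires two conventions on equality atoms, which Remark~\ref{rem:equality}
compares with the wording of \cite{FLP23}.

\runin{Related Work.}
The classification without TGDs grew out of \cite{Gro07,DJ04,DM15}. That a
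linear combination of counts is as hard as each of its terms was shown for
query answers by Chen and Mengel \cite{CM16} and for graph homomorphisms by
Curticapean, Dell, and Marx \cite{CDM17}. Deriving such statements from
Dedekind's theorem is an idea of Bressan, Lanzinger, and Roth \cite{BLR23}, see
also \cite[Appendix~A]{BBDRW25}. Lemma~\ref{lem:dedekind} is their Dedekind
interpolation written as one formula.

The closest work after \cite{FLP23} is that of Carmeli, Lutz, and Przyby{\l}ko
\cite{CLP26} on the linear time evaluation of a single CQ under constraints.
They obtain models of frontier-guarded full TGDs by filtering a database and
tagging it with query variables, and $P\otimes D$ is a version of their
construction. For counting, they dispose of the surplus answers by the cloning
reduction of \cite{CM15}, as does \cite{FLP23}. Lemma~\ref{lem:nocancel}
replaces that reduction and is, to our knowledge, new.

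\section{Preliminaries}

We follow the notation of \cite{FLP23}. In particular, $[n]=\{1,\dots,n\}$, and
$\|\cdot\|$ denotes the size of a syntactic object.

\runin{Relational Databases.}
A \emph{schema} $\Sbf$ is a finite set of relation symbols, possibly nullary.
An \emph{$\Sbf$-database} $D$ is a finite set of facts $R(a_1,\dots,a_k)$ with
$R\in\Sbf$, and $\adom(D)$ is the set of its constants. A \emph{homomorphism}
is a map on constants that sends facts to facts. The \emph{product} of $D$ and
$E$, and the result of \emph{cloning} $D$ according to
$w\colon\adom(D)\to\{1,2,\dots\}$, are
\begin{align*}
  D\times E&=\{R((a_1,b_1),\dots,(a_k,b_k))\mid R(\bar a)\in D,\ R(\bar b)\in E\},\\
  D^w&=\{R((a_1,i_1),\dots,(a_k,i_k))\mid R(\bar a)\in D,\
          i_j\in[w(a_j)]\text{ for all }j\}.
\end{align*}

\runin{CQs and UCQs.}
A \emph{CQ} $p(\bar x)$ is an existentially quantified conjunction of
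constant-free relational atoms and of equalities between its \emph{answer
variables} $\bar x$, which are pairwise distinct. A \emph{UCQ} $q(\bar x)$ is a
finite disjunction of CQs with answer variables $\bar x$. We write $q(D)$ for
the set of tuples over $\adom(D)$ that satisfy $q$ in $D$, and $\#q(D)$ for
their number. Let $\tilde p$ arise from $p$ by identifying equated variables
and dropping the equalities. The answers to $p$ are those to $\tilde p$ with
some entries repeated, so $\#p=\#\tilde p$. Our first convention is this.
\begin{itemize}
\item[(E1)] Every variable of $\tilde p$ occurs in a relational atom.
\end{itemize}
Any UCQ over $\Sbf$ is brought into this form without changing its answers:
spell out $x\in\adom(D)$ as a disjunction over the positions of the symbols in
$\Sbf$, and distribute.

The atoms of an equality-free CQ $p(\bar x)$ form its \emph{canonical database}
$D_p$, and $p(D)$ consists of the tuples $h(\bar x)$ for homomorphisms
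$h\colon D_p\to D$. The CQ $\core(p)$ is given by a smallest retract of $D_p$
that contains $\bar x$. It is equivalent to $p$, and $p$ is a \emph{core} if
$p=\core(p)$.

A map into $D\times E$ is a homomorphism iff both of its components are, and a
map into $D^w$ is one iff its first component is. For equality-free $p$, this
gives
\begin{align}
  \#p(D\times E)&=\#p(D)\cdot\#p(E),\label{eq:product}\\
  \#p(D^w)&=\sum_{(a_1,\dots,a_k)\in p(D)}w(a_1)\cdots w(a_k).\label{eq:clone}
\end{align}
For $q=q_1\vee\dots\vee q_m$ and $\emptyset\ne I\subseteq[m]$, let $q_I$ be the
CQ $\bigwedge_{i\in I}q_i$, with quantified variables renamed apart. By
inclusion-exclusion,
\begin{equation}\label{eq:ie}
  \#q(D)=\sum_{\emptyset\ne I\subseteq[m]}(-1)^{|I|+1}\,\#q_I(D).
\end{equation}

\runin{TGDs, Guardedness, Fullness.}
A \emph{TGD} is a sentence
$\forall\bar x\bar y\,(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$
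whose \emph{body} $\phi$ and \emph{head} $\psi$ are conjunctions of
constant-free relational atoms, with all of $\bar x\bar y$ occurring in $\phi$.
It is \emph{guarded} if its body is empty or has an atom, the \emph{guard},
that mentions all of $\bar x\bar y$. It is \emph{full} if $\bar z$ is empty.
These classes of TGDs are denoted $\class{G}$ and $\class{FULL}$. Products and
clonings of models of a TGD are again models: project a match of the body,
satisfy the head, and lift the witnesses.

\runin{Ontology-Mediated Queries.}
An \emph{OMQ} $Q=(\Omc,\Sbf,q)$ consists of a finite set $\Omc$ of TGDs, a
schema, and a UCQ. It has \emph{full data schema} if $\Omc$ and $q$ are over
$\Sbf$. For an $\Sbf$-database $D$, the set $Q(D)$ contains the tuples over
$\adom(D)$ that satisfy $q$ in every finite or infinite model of $\Omc$ that
includes $D$. The class of OMQs with $\Omc\subseteq\class{G}$ is denoted $\GU$.

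\runin{The Chase.}
We only chase with finite sets $\Omc\subseteq\GF$. The \emph{chase}
$\ch_\Omc(D)$ is then the least model of $\Omc$ that includes $D$, obtained by
adding heads of matched bodies for as long as possible, and
$(\Omc,\Sbf,q)(D)=q(\ch_\Omc(D))$. A match is determined by the image of the
guard, and the constants of an added fact all stem from one fact of $D$. The
chase can thus be built in time $f(\|\Omc\|)\cdot\|D\|^{O(1)}$. Here and below,
$f$ stands for some computable function. Our second convention is that equated
variables are identified before a query is chased.
\begin{itemize}
\item[(E2)] $\ch_\Omc(p)$ is the equality-free CQ with canonical database
  $\ch_\Omc(D_{\tilde p})$ and the answer variables of $\tilde p$.
\end{itemize}
Call a CQ \emph{$\Omc$-closed} if it is equality-free and its canonical
database is a model of $\Omc$. Retracts of models are models, so
$\core(\ch_\Omc(p))$ is $\Omc$-closed. It has as many answers as $p$ on every
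finite model $M$ of $\Omc$, since a homomorphism $D_{\tilde p}\to M$ remains
one after each chase step.

\runin{Parameterized Complexity.}
A \emph{Turing fpt-reduction} is an oracle algorithm that, on inputs of size
$n$ with parameter $k$, takes time $f(k)\cdot n^{O(1)}$ and asks only about
instances with parameter at most $f(k)$. Hardness and equivalence refer to
these reductions. The reference problems for \Wone, \cWone, \cWtwo, and
\cAtwo\ are detecting $k$-cliques, counting $k$-cliques, counting dominating
sets of size $k$, and counting answers to CQs.

\section{The Classification Without TGDs}

For a class $\class{Q}$ of CQs or of OMQs, $\AC(\class{Q})$ is the problem of
computing $\#Q(D)$ from $Q\in\class{Q}$ and a database $D$ over its schema,
with parameter $\|Q\|$.

We recall the four measures, although no proof below depends on their details.
Let $G$ be the graph on the variables of an equality-free CQ in which two
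variables are adjacent if they share an atom, and let $H$ be the subgraph
induced by the quantified variables. For a connected component $C$ of $H$, let
$N(C)$ be the set of answer variables adjacent to $C$. The \emph{treewidth}
(TW) of the CQ is that of $G$. Its \emph{contract treewidth} (CTW) is the
treewidth of the graph obtained from $G$ by making each $N(C)$ a clique and
deleting $H$. Its \emph{starsize} (SS) is the largest $|N(C)|$. Its
\emph{linked matching number} (LMN) is the size of a largest matching between
answer variables and quantified variables whose quantified ends are
node-well-linked: any two disjoint sets of $s$ such ends are joined by $s$
vertex-disjoint paths in $H$, for every $s$.

\begin{thm}[\cite{CM15,DRW19}]\label{thm:cq}
For every recursively enumerable class $\class{C}$ of equality-free CQs that
are cores and have relation symbols of bounded arity, $\AC(\class{C})$ is
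\begin{enumerate}
\item in FPT if TW and CTW are bounded on $\class{C}$;
\item \Wone-equivalent if TW is unbounded and CTW is bounded on $\class{C}$;
\item \cWone-equivalent if CTW is unbounded and SS is bounded on $\class{C}$;
\item \cWtwo-hard if SS is unbounded on $\class{C}$;
\item \cAtwo-equivalent if LMN is unbounded on $\class{C}$.
\end{enumerate}
\end{thm}

\section{Problems Studied and Main Results}

The class $\class{Q}^\star$ is defined through the following rewriting.

\begin{thm}[{\cite[full version]{BDFLP20}}]\label{thm:rewrite}
From $Q=(\Omc,\Sbf,q)\in\GU$ with full data schema, one can compute an OMQ
$Q^\exists=(\Omc^\exists,\Sbf,q^\exists)$ with full data schema such that
$\Omc^\exists\subseteq\GF$ and $Q(D)=Q^\exists(D)$ for all $\Sbf$-databases
$D$.
\end{thm}

Fix any such computable map $Q\mapsto Q^\exists$, with
$q^\exists=q_1\vee\dots\vee q_m$ in the form (E1). Two non-empty sets
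$I,J\subseteq[m]$ are \emph{counting equivalent} if $(\Omc^\exists,\Sbf,q_I)$
and $(\Omc^\exists,\Sbf,q_J)$ have equally many answers on every
$\Sbf$-database. The \emph{coefficient} of an equivalence class is the sum of
$(-1)^{|I|+1}$ over its members $I$. The \emph{Chen-Mengel closure}
$\clCM(Q^\exists)$ consists of the OMQs $(\Omc^\exists,\Sbf,q_I)$ for which the
class of $I$ has a non-zero coefficient. Put
\[
  Q^\star=\{\core(\ch_{\Omc^\exists}(p))\mid
     (\Omc^\exists,\Sbf,p)\in\clCM(Q^\exists)\}
  \qquad\text{and}\qquad
  \class{Q}^\star=\bigcup_{Q\in\class{Q}}Q^\star .
\]
With conventions (E1) and (E2) in force, the main theorem of \cite{FLP23} reads
as follows.

\begin{thm}[{\cite[Theorem~4.3]{FLP23}}]\label{thm:main}
For every recursively enumerable class $\class{Q}\subseteq\GU$ of OMQs with
full data schema and relation symbols of bounded arity, $\AC(\class{Q})$ is
\begin{enumerate}
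\item in FPT if TW and CTW are bounded on $\class{Q}^\star$;
\item \Wone-equivalent if TW is unbounded and CTW is bounded on $\class{Q}^\star$;
\item \cWone-equivalent if CTW is unbounded and SS is bounded on $\class{Q}^\star$;
\item \cWtwo-hard if SS is unbounded on $\class{Q}^\star$;
\item \cAtwo-equivalent if LMN is unbounded on $\class{Q}^\star$.
\end{enumerate}
The upper bounds do not need the bound on the arity.
\end{thm}

A \emph{CQS} is a triple $(\Tmc,\Sbf,q)$ of a finite set of TGDs, a schema, and
a UCQ, where $\Tmc$ and $q$ are over $\Sbf$. For a class $\class{Q}$ of CQSs,
$\AC(\class{Q})$ asks for $\#q(D)$, given $(\Tmc,\Sbf,q)\in\class{Q}$ and an
$\Sbf$-database $D$ that is a model of $\Tmc$. The parameter is the size of the
CQS, and $\class{Q}^\star$ is defined by reading the triples as OMQs.

\begin{thm}[{\cite[Theorem~4.4]{FLP23}}]\label{thm:cqs}
Points (1) to (5) of Theorem~\ref{thm:main} also hold for every recursively
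enumerable class $\class{Q}$ of CQSs with guarded TGDs and relation symbols of
bounded arity.
\end{thm}

We derive both theorems from the next one, which concerns single queries and
needs no bound on the arity.

\begin{thm}\label{thm:equiv}
There are algorithms that, given $Q=(\Omc,\Sbf,q)\in\GU$ with full data schema,
\begin{enumerate}
\item[(a)] compute the finite set $Q^\star$;
\item[(b)] compute $\#Q(D)$ from an $\Sbf$-database $D$, using oracles for the
  functions $\#p$, $p\in Q^\star$;
\item[(c)] compute $\#p(D)$ from $p\in Q^\star$ and an $\Sbf$-database $D$,
  using an oracle for $\#Q$.
\end{enumerate}
The algorithms in (b) and (c) take time $f(\|Q\|)\cdot\|D\|^{O(1)}$.
\end{thm}

\begin{rem}\label{rem:equality}
Conventions (E1) and (E2) exclude no OMQ, and they have no effect on $Q^\star$
when $q^\exists$ is equality-free. The definitions in \cite{FLP23} do not
impose (E1), and they chase a CQ without first identifying equated variables.
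The lower bound proof there does rely on both conventions, since it uses
\eqref{eq:product} and passes to $\tilde p$ before chasing. Neither can be
dropped unless $\mathrm{FPT}=\Wone$. To see this, let
$K_n=\exists y_1\dots y_n\bigwedge_{i\ne j}E(y_i,y_j)$ for $n\ge2$, and take
the following OMQs as their own rewritings.

With empty ontology and schema $\{E\}$, the UCQ
$\exists y\,E(x,y)\vee\exists y\,E(y,x)\vee(x=x\wedge K_n)$ returns the active
domain. Without (E1), its last disjunct is in the closure, because on an
$n$-clique plus a disjoint directed edge it has more answers than all other
$q_I$. With ontology $\{R(x,x)\to E(x,x)\}$, the CQ
$R(x_1,x_2)\wedge x_1=x_2\wedge K_n$ returns the $R$-loops. Without (E2), its
chase adds nothing and $K_n$ survives in the core. In both cases, Point~(2)
would declare a trivial problem \Wone-hard.
\end{rem}

\section{Querying Under Integrity Constraints}

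We first deduce Theorem~\ref{thm:cqs} from Theorem~\ref{thm:main}. This step
follows \cite[Section~5]{FLP23}, except that we clone the new constants instead
of the old ones, which makes equality atoms harmless.

\begin{thm}[\cite{BDFLP20}]\label{thm:finmod}
Given $Q=(\Tmc,\Sbf,q)\in\GU$ with full data schema and $k$ answer variables,
and an $\Sbf$-database $D$, one can compute in time
$f(\|Q\|)\cdot\|D\|^{O(1)}$ a finite model $M\supseteq D$ of $\Tmc$ with
$Q(D)=q(M)\cap\adom(D)^k$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:cqs}]
It suffices to reduce the two readings of a triple $Q=(\Tmc,\Sbf,q)$ to each
other. If $D$ is a model of $\Tmc$, then $q(D)=Q(D)$, which gives one
direction. For the other, let $D$ be arbitrary and take $M$ from
Theorem~\ref{thm:finmod}. For $t\ge1$, let $M_t=M^w$, where $w$ is $1$ on
$\adom(D)$ and $t$ elsewhere. This is a model of $\Tmc$. If $\nu(\bar a)$ is
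the number of entries of $\bar a$ outside $\adom(D)$, then \eqref{eq:ie} and
\eqref{eq:clone} give
\[
  \#q(M_t)=\sum_{I\ne\emptyset}(-1)^{|I|+1}
           \sum_{\bar a\in\tilde q_I(M)}t^{\nu(\bar a)}.
\]
This is a polynomial in $t$ of degree at most $k$ with constant term
\[
  \sum_{I\ne\emptyset}(-1)^{|I|+1}\,\#\bigl(q_I(M)\cap\adom(D)^k\bigr)=\#Q(D).
\]
We interpolate it from oracle calls on $M_1,\dots,M_{k+1}$, each of which has
at most $f(\|Q\|)\cdot|M|$ facts.
\end{proof}

\section{Counting Equivalence}

To compute $Q^\star$, we have to decide counting equivalence. The criterion
below is due to Chen and Mengel \cite{CM16} and was adapted to ontologies in
\cite{FLP23}. We prove it by inspecting a single monomial, a device known from
query equivalence under bag semantics; see for example \cite{Coh26}.

\begin{lem}\label{lem:equiv}
Let $\Omc\subseteq\GF$ and let $p(\bar x)$ and $p'(\bar x')$ be $\Omc$-closed,
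all over $\Sbf$. Then $\#p$ and $\#p'$ agree on all $\Sbf$-databases that are
models of $\Omc$ iff there are homomorphisms $D_p\to D_{p'}$ and
$D_{p'}\to D_p$ that restrict to bijections between the answer variables.
\end{lem}

\begin{proof}
``if''. Composition with the two homomorphisms yields injections
$p'(D)\to p(D)$ and $p(D)\to p'(D)$, for every $D$.

``only if''. Every cloning $(D_p)^w$ is a model of $\Omc$. So the right-hand
sides of \eqref{eq:clone} for $p$ and for $p'$, with $D=D_p$, agree for all $w$
and are thus equal as polynomials in the values of $w$. The first contains the
monomial $\prod_{x\in\bar x}w(x)$ because $\bar x\in p(D_p)$. Hence so does the
second, that is, $p'(D_p)$ contains a permutation of $\bar x$. This gives the
homomorphism $D_{p'}\to D_p$, and the other one exists by symmetry.
\end{proof}

\begin{cor}\label{cor:expand}
Given $Q=(\Omc,\Sbf,q)\in\GU$ with full data schema, one can compute $Q^\star$,
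a set $\Gamma\subseteq Q^\star$, and non-zero integers $c_r$ such that for all
$\Sbf$-databases $D$,
\begin{equation}\label{eq:expand}
  \#Q(D)=\sum_{r\in\Gamma}c_r\cdot\#r(\ch_{\Omc^\exists}(D)).
\end{equation}
The set $\Gamma$ can be made to contain any one prescribed member of $Q^\star$.
For distinct $r,r'\in\Gamma$, one can compute an $\Sbf$-database that is a
model of $\Omc^\exists$ and on which $\#r$ and $\#r'$ differ.
\end{cor}

\begin{proof}
Let $q^\exists=q_1\vee\dots\vee q_m$ and $p_I=\core(\ch_{\Omc^\exists}(q_I))$.
The OMQ $(\Omc^\exists,\Sbf,q_I)$ has $\#p_I(\ch_{\Omc^\exists}(D))$ answers on
$D$. As the data schema is full, $\ch_{\Omc^\exists}(D)$ ranges over exactly
the $\Sbf$-databases that are models of $\Omc^\exists$. Lemma~\ref{lem:equiv},
applied to $p_I$ and $p_J$, therefore decides whether $I$ and $J$ are counting
equivalent. If they are not, exhaustive search finds a separating model. We can
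thus compute the classes, their coefficients, and $Q^\star$. Let $\Gamma$
contain one $p_I$ from each class with a non-zero coefficient. Collecting terms
in \eqref{eq:ie} gives \eqref{eq:expand}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Corollary~\ref{cor:expand} contains Part~(a) of Theorem~\ref{thm:equiv}. We now
prove Parts~(b) and~(c), which yield the upper and the lower bounds of
Theorem~\ref{thm:main}, respectively.

\subsection{Upper Bounds}

For Part~(b), build $\ch_{\Omc^\exists}(D)$ and evaluate \eqref{eq:expand} with
the oracles. This is a Turing fpt-reduction from $\AC(\class{Q})$ to
$\AC(\class{Q}^\star)$. The class $\class{Q}^\star$ consists of cores and is
recursively enumerable by Part~(a), so the upper bounds of Theorem~\ref{thm:cq}
carry over.

A bound on the arity of $\class{Q}$ is not needed here. In Point~(1), bounded
TW already bounds the number of distinct variables per atom, so repeated
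variables can be removed by selection to obtain bounded arity. Point~(5) needs
no argument, since its reference problem admits all CQs. In Points~(2) and~(3)
we use that the upper bounds of Theorem~\ref{thm:cq} hold for arbitrary arity,
as \cite{FLP23} does. Indeed, SS is bounded in both cases, since
$\mathrm{SS}\le\mathrm{CTW}+1$. Each component $C$ can thus be replaced by one
relation on $N(C)$, computed by polynomially many Boolean CQ evaluations. What
remains is a quantifier-free CQ whose treewidth is the CTW of the original one.
If this is bounded, Point~(1) applies to it. Finally, the homomorphisms from
any CQ with $s$ atoms correspond to the $s$-cliques in the graph whose vertices
are the matches of single atoms and whose edges join compatible matches of
different atoms. So the Boolean evaluations reduce to detecting cliques, and
the quantifier-free count reduces to counting them.

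\subsection{Lower Bounds: Getting Started}

Let us first see that Part~(c) gives the lower bounds. Suppose that
$\class{Q}^\star$ meets the condition in one of Points~(2) to~(5), so that some
measure is unbounded on it. Enumerate $\class{Q}^\star$ and keep a CQ only if
it exceeds all CQs kept earlier, both in this measure and in size. The class
$\class{C}$ of kept CQs is infinite, has bounded arity, and meets the same
condition, so Theorem~\ref{thm:cq} makes $\AC(\class{C})$ hard. Given
$p\in\class{C}$, rerunning the enumeration finds a $Q\in\class{Q}$ with
$p\in Q^\star$, within a time computable from $\|p\|$. Part~(c) is then a
Turing fpt-reduction from $\AC(\class{C})$ to $\AC(\class{Q})$; facts whose
symbol does not occur in $p$ are simply discarded.

Our tool for Part~(c) is the following form of Dedekind interpolation
\cite{BLR23}.

\begin{lem}\label{lem:dedekind}
Let $\class{D}$ be a class of databases that is closed under products, let
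$r_0,\dots,r_n$ be equality-free CQs, and let $F=\sum_{j=0}^n c_j\cdot\#r_j$ on
$\class{D}$, with integers $c_j$. For all $D,B_1,\dots,B_n\in\class{D}$,
\[
  \sum_{J\subseteq[n]}\Bigl(\prod_{i\in[n]\setminus J}-\#r_i(B_i)\Bigr)\,
     F\Bigl(D\times\prod_{i\in J}B_i\Bigr)
  \;=\;c_0\cdot\#r_0(D)\cdot\prod_{i=1}^n\bigl(\#r_0(B_i)-\#r_i(B_i)\bigr).
\]
\end{lem}

\begin{proof}
By \eqref{eq:product}, the left-hand side equals
$\sum_{j=0}^n c_j\cdot\#r_j(D)\cdot\prod_{i=1}^n(\#r_j(B_i)-\#r_i(B_i))$. For
$j\ge1$, the factor with $i=j$ is zero.
\end{proof}

If $c_0\ne0$ and $\#r_i(B_i)\ne\#r_0(B_i)$ for all $i\in[n]$, the lemma yields
$\#r_0(D)$ from $2^n$ values of $F$ on $\class{D}$. In both of our
applications, the $r_i$, $c_i$, and $B_i$ are computed from $Q$ and $p$ alone.
Apart from evaluating $F$, the computation then takes time
$f(\|Q\|)\cdot\|D\|^{O(1)}$.

\subsection{Lower Bounds: From UCQs to CQs}\label{sec:ucq}

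Let $p\in Q^\star$, and let $\class{D}$ be the class of $\Sbf$-databases that
are models of $\Omc^\exists$. The chase does not change these, so
Corollary~\ref{cor:expand} gives $\#Q=\sum_{r\in\Gamma}c_r\cdot\#r$ on
$\class{D}$, with $p\in\Gamma$. It also separates $p$ from each other member of
$\Gamma$ by a database in $\class{D}$. Lemma~\ref{lem:dedekind}, with $F=\#Q$
and $r_0=p$, thus computes $\#p(M)$ for every $M\in\class{D}$ from the oracle
for $\#Q$.

\subsection{Lower Bounds: Removing Ontologies}

It remains to pass from models to arbitrary databases. All we use about
$p(\bar x)$ is that it is $\Omc^\exists$-closed. Put $P=D_p$, and let
$\class{D}_P$ be the class of $\Sbf$-databases that contain all nullary facts
of $P$. This class contains $P$ and is closed under products, and $\#p$
vanishes outside of it.

Let $D\in\class{D}_P$. Call a set $W\subseteq\adom(P)\times\adom(D)$
\emph{consistent} if
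\[
  R(y_1,\dots,y_k)\in P\ \text{ and }\ (y_1,a_1),\dots,(y_k,a_k)\in W
  \quad\text{imply}\quad R(a_1,\dots,a_k)\in D .
\]
The empty set is consistent, and so is every subset of a consistent set. Let
$\pi$ be the projection to the first component, and define
\[
  P\otimes D=\{R(\bar v)\mid R(\pi(\bar v))\in P
     \text{ and the entries of $\bar v$ form a consistent set}\}.
\]
This is a subset of $P\times D$. Testing the facts of $P\times D$ one by one
builds it in time $f(\|p\|)\cdot\|D\|^{O(1)}$. The next lemma is the filtering
argument behind \cite[Lemma~11]{CLP26}.

\begin{lem}\label{lem:model}
For every $D\in\class{D}_P$, the database $P\otimes D$ is a model of
$\Omc^\exists$.
\end{lem}

\begin{proof}
Let $g$ match the body of a TGD from $\Omc^\exists$ in $P\otimes D$. The image
of $g$ is consistent, since it is empty or consists of the constants of the
fact that matches the guard. Let $R(\bar z)$ be a head atom. The TGD is full
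and $\pi\circ g$ matches its body in the model $P$, so
$R(\pi(g(\bar z)))\in P$. The entries of $g(\bar z)$ lie in the image of $g$,
and hence $R(g(\bar z))\in P\otimes D$.
\end{proof}

We come to the central step.

\begin{lem}\label{lem:nocancel}
From $p$ one can compute an integer $c\ge1$, equality-free CQs $r_1,\dots,r_n$
with $\#r_i(P)<\#p(P)$, and signs $c_i\in\{1,-1\}$ such that for all
$D\in\class{D}_P$,
\[
  \#p(P\otimes D)=c\cdot\#p(D)+\sum_{i=1}^n c_i\cdot\#r_i(D).
\]
\end{lem}

\begin{proof}
For a homomorphism $h\colon P\to P$, let $p_h(\bar x)$ be the CQ whose atoms
are all $R(\bar y)$ such that $R(h(\bar y))\in P$ and the variables $\bar y$
occur together in some atom of $p$. Then $p_h$ has the same variables as $p$
and includes all atoms of $p$, and $p_{\mathrm{id}}=p$.

A map $y\mapsto(h(y),g(y))$ is a homomorphism from $P$ to $P\otimes D$ iff $h$
is a homomorphism from $P$ to $P$ and, for each atom of $p$, the pairs
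$(h(y),g(y))$ with $y$ in that atom form a consistent set. The latter condition
says precisely that $g$ is a homomorphism from $D_{p_h}$ to $D$. For
$\bar u\in p(P)$, let $q_{\bar u}$ be the disjunction of all $p_h$ with
$h(\bar x)=\bar u$. Sorting the answers on $P\otimes D$ by their first
components, we obtain
\[
  \#p(P\otimes D)=\sum_{\bar u\in p(P)}\#q_{\bar u}(D).
\]
On every database, each answer to $q_{\bar u}$ is an answer to $p$. There are
two kinds of summands.
\begin{itemize}
\item Suppose that $\bar x\in q_{\bar u}(P)$. Some disjunct $p_h$ then has a
  homomorphism to $P$ that fixes $\bar x$. Composing it with the homomorphisms
  from $P$ to $D$ shows that $p(D)\subseteq q_{\bar u}(D)$. So the summand
  equals $\#p(D)$.
\item Suppose that $\bar x\notin q_{\bar u}(P)$. By \eqref{eq:ie}, the summand
  is a signed sum of counts $\#r(D)$, where each $r$ is a conjunction of
  disjuncts of $q_{\bar u}$. We have $r(P)\subseteq p(P)\setminus\{\bar x\}$
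  and $\bar x\in p(P)$, so $\#r(P)<\#p(P)$.
\end{itemize}
The kind of a summand does not depend on $D$. Let $c$ be the number of summands
of the first kind. Since $p_{\mathrm{id}}=p$, the summand for $\bar u=\bar x$
is one of them, and so $c\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(c)]
If the input database is not in $\class{D}_P$, return $0$. On $\class{D}_P$,
let $F(D)=\#p(P\otimes D)$. By Lemma~\ref{lem:model} and Section~\ref{sec:ucq},
the oracle for $\#Q$ lets us evaluate $F(D)$ in time
$f(\|Q\|)\cdot\|D\|^{O(1)}$. By Lemma~\ref{lem:nocancel}, we may apply
Lemma~\ref{lem:dedekind} to $F$ with $r_0=p$, $c_0=c$, and $B_1=\dots=B_n=P$.
This yields $\#p(D)$ within the required time.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main}, \ref{thm:cqs},
and~\ref{thm:equiv}.

\begin{exa}
Let $\Omc^\exists=\{R(x,y)\to S(x,y)\}$ and
$p(x,y,z)=R(x,y)\wedge S(x,y)\wedge S(x,z)$. Apart from the identity, the only
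homomorphism $h\colon P\to P$ sends $z$ to $y$, and $p_h=p\wedge R(x,z)$. Thus
$\#p(P\otimes D)=\#p(D)+\#p_h(D)$. As $\#p(P)=2$ and $\#p_h(P)=1$, two counts
on models suffice:
\[
  \#p(D)=\#p\bigl(P\otimes(D\times P)\bigr)-\#p(P\otimes D).
\]
\end{exa}

\section{Conclusions}

For guarded OMQs with full data schema, the passage to plain CQs rests on two
facts once the TGDs are full. Answer counts are multiplicative under products,
and a CQ cannot be cancelled by CQs that are strictly contained in it. The
resulting reduction recovers the counts of the CQs in $\class{Q}^\star$
themselves, whereas that of \cite{FLP23} starts from other CQs with the same
Gaifman graphs. The full data schema is needed because the models $B_i$ and
$P\otimes D$ must be admissible inputs. Our proof therefore does not settle the
question, raised in \cite{FLP23}, of what happens under a restricted data
schema.

\end{document}
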